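# Sparse Random Projections at Additive Cost in Every Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $n$ sensors stores random projections of its data, with a fraction $1/s$ of the projection weights nonzero. A collector wants squared error within a factor $1+\epsilon$ of the best $k$-term approximation in a basis of its choice. Wang, Garofalakis and Ramchandran showed that $O((1+sM^2)k^2\log n/(\epsilon\eta)^2)$ projections suffice, where $M$ bounds the ratio of the peak of the data to its norm and $\eta$ is the relative energy of the tail. We prove that $O((k/\epsilon+s)\log n)$ of the same projections suffice, for any data and any orthonormal basis, with a polynomial-time decoder. When $M$ and $\eta$ are known, the term $s$ improves to $s\min\{1,kM^2/(\epsilon\eta)\}$. Both bounds are optimal up to constants over broad parameter ranges.

**Keywords:** sparse random projections, sparse recovery, universal measurements, sample reuse, sensor networks

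## 1. INTRODUCTION

When a sensor network computes a random projection, every nonzero weight costs a message. When a collector reconstructs the data, every projection costs a query. We would like both costs to be small, without requiring the sensors to know the basis in which their data is compressible.

Existing methods achieve part of this. Dense Gaussian projections work in every basis, but involve every sensor in every projection. Hashing sketches [4, 5] are sparse and need few rows, but they are designed for the standard basis. Wang, Garofalakis and Ramchandran [1] obtained sparse projections that work in every basis. Their number of projections is quadratic in $k$, grows as the data becomes more compressible, and is multiplied by $s$ when the data has a sharp peak.

This paper makes two contributions. The first is a decoder, for the same matrices, under which sparsity costs only an additive $O(s\log n)$ projections. In particular, $O(k\log n)$ rows with an average of $O(\log n)$ nonzeros per column give the CountSketch guarantee in any orthonormal basis, although the matrix is drawn without knowledge of that basis. To our knowledge, no such guarantee was previously known. The second contribution is a set of lower bounds. They show that the remaining dependence on $s$ is necessary, and that $\ell_1$ minimization cannot attain it.

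Section 2 fixes the model and reviews earlier work. Section 3 states the results, Section 4 gives the algorithms, and Section 5 compares them with other methods. All proofs are in Section 6.

## 2. PROBLEM SETUP

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants, which may differ between occurrences. The vector $x_A$ agrees with $x$ on $A$ and vanishes elsewhere, and $\|x\|_{(q)}=\max_{|A|\le q}\|x_A\|$.

### 2.1 Compressible Data

Fix data $u\in\mathbb R^n$ and an orthogonal matrix $\Psi$ with rows $\psi_j$, and put $\theta=\Psi u$. Order the coefficients as $|\theta|_{(1)}\ge|\theta|_{(2)}\ge\cdots$, breaking ties in a fixed way. Let $S_j$ index the first $j$ of them (all of them if $j\ge n$). The best $j$-term error is $\sigma_j=\|\theta_{S_j^c}\|$. We write $V_T$ for the span of $\{\psi_j:j\in T\}$ and $P_T$ for the orthogonal projection onto it.

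The data model of [1] is

$$\|u\|_\infty\le M\|u\|,\qquad \sigma_k^2\le\eta\|u\|^2, \tag{1}$$

with $M,\eta\in(0,1]$. We assume (1) only where we say so.

### 2.2 Random Projections

As in [1], the matrix $\Phi\in\mathbb R^{L\times n}$ has rows $\phi_i$ and satisfies

$$\begin{gathered}\text{independent rows, 4-wise independent entries within each row,}\\ \mathrm E\Phi_{ij}=0,\qquad \mathrm E\Phi_{ij}^2=1,\qquad \mathrm E\Phi_{ij}^4=s.\end{gathered}\tag{2}$$

The main example is

$$\Pr(\Phi_{ij}=\sqrt s)=\Pr(\Phi_{ij}=-\sqrt s)=\frac1{2s},\qquad \Pr(\Phi_{ij}=0)=1-\frac1s. \tag{3}$$

Under (1) and (2), Theorem 2 of [1] gives squared error $(1+\epsilon)\eta\|u\|^2$ with probability $1-n^{-\gamma}$ from

$$L=O\!\left(\frac{1+\gamma}{\epsilon^2\eta^2}(1+sM^2)k^2\log n\right). \tag{4}$$

In the standard basis, CountSketch [4] estimates every coefficient within $\sigma_k/\sqrt k$ from $O(k\log n)$ rows. Gilbert et al. [5] obtain error $(1+\epsilon)\sigma_k$ from $O(\epsilon^{-1}k\log(n/k))$ rows. Transferring these sketches to another basis means multiplying them by $\Psi$, which generally makes them dense. Price and Woodruff [6, Theorem 4.4] prove that any linear scheme with error $(1+\epsilon)\sigma_k$ and failure probability below $1/2$ needs $\Omega(\epsilon^{-1}k\log(n/k))$ rows, provided $\epsilon>\sqrt{k\log n/n}$.

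For general bases, Bourgain, Dirksen and Nelson [7] prove restricted isometry bounds for sparse matrices. Without incoherence, those bounds require about $k$ nonzeros per column. Optimal sparse subspace embeddings [8] concern one fixed subspace, which corresponds to a known support.

### 2.3 Reusing Measurements

Median-of-means estimates have been combined with iterative thresholding in heavy-tailed regression. Liu, Li and Caramanis [9] use a fresh batch in every iteration, and Zhou et al. [10] reduce the number of fresh batches to $O(\log k)$. These works treat the moment ratios of the rows as constants, whereas our fourth moment $s$ may be as large as $n$.

Our decoder borrows several ideas:

- Sampling in proportion to squared magnitude is familiar from [14].
- Retiring a record when its individual budget runs out comes from differential privacy [13]. Cohen et al. [12] used such accounting to answer adaptive queries from a sketch of the form (3), in the standard basis.
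- Nakos, Song and Wang [11] reuse Fourier samples by rounding the iterates onto a predictable trajectory. Our outer loop follows this principle.
- We also use a union bound over short transcripts [15], and a count of coefficients by scale similar to that in [16].

## 3. SPARSE RANDOM PROJECTIONS

An iterative decoder repeatedly estimates the residual between the data and its current approximation. Fresh rows for every iteration would cost an extra factor of about $\log(\|u\|/\sigma_k)$. Reusing rows is difficult, because a peaked residual is visible in only a few of them.

We therefore keep a pool of rows and open each with probability proportional to its squared residual measurement. Rows that stay closed remain conditionally independent. Opening rows can exhaust the information about at most $s$ sensor coordinates. We identify those coordinates and estimate them separately.

### 3.1 Main Results

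A decoder receives $\Phi$, $\Phi u$, $\Psi$ and the numerical parameters. Our decoders are randomized and use a number of real arithmetic operations polynomial in $n$ and $L$. All rows satisfy (2), and $\ell$ is a positive integer.

Lemma 1 describes the pool.

**LEMMA 1.** *Let $Q\ge1$ and $0<\beta\le1$, and take a pool of $N\ge C(Q+s\min\{1,Q\beta^2\})\ell$ rows. Consider queries $(x,q)$ with $\|x\|\le1$ and $\|x\|_\infty\le\beta$, whose positive integers $q$ sum to at most $Q$. Each query may depend on earlier answers and on independent outside randomness. With probability $1-O(nQe^{-\ell})$, every answer $(H,z)$ of Algorithm I satisfies*

$$|H|\le s,\qquad \|z-\Psi x_{H^c}\|_{(q)}\le 1/100.$$

*Moreover, $H$ is empty if $Q\beta^2<1$.*

Lemma 2 uses one pool to reduce the error by a factor exponential in $\ell$.

**LEMMA 2.** *Let $1\le k\le n$ and $R=4\ell$. Fix $T$ with $|T|\le k$, a vector $w\in V_T$, and numbers*

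$$\rho_0\ge\|u-w\|,\qquad 0<2^{-R}\rho_0\le\rho_*\le\rho_0,\qquad b\in[\|u\|_\infty,\infty].$$

*Put $s_*=s\min\{1,kb^2/\rho_*^2\}$. Algorithm II uses $O((k+s_*)\ell)$ rows. With probability $1-O(n^2e^{-\ell})$, it either finishes with error at most $\rho_*$ or stalls with error at most $20\sigma_k$.*

These lemmas lead to simultaneous estimates of all transform coefficients.

**THEOREM 1.** *Fix any $u$, $\Psi$, $k\ge1$ and $\gamma>0$. In each case below, a decoder returns $\hat\theta$ with the stated accuracy with probability at least $1-n^{-\gamma}$.*

*(a) If $L\ge C(1+\gamma)(k+s)\log n$, then $\|\hat\theta-\theta\|_\infty^2\le\sigma_k^2/k$.*

*(b) If (1) holds and $L\ge C(1+\gamma)(k+s\min\{1,kM^2/\eta\})\log n$, then $\|\hat\theta-\theta\|_\infty^2\le\eta\|u\|^2/k$.*

The next theorem is our main result.

**THEOREM 2.** *Fix any $u$, $\Psi$, $k\ge1$, $\gamma>0$ and $0<\epsilon\le1$. In each case below, a decoder returns a $2k$-term approximation $\hat u$ with the stated accuracy with probability at least $1-n^{-\gamma}$.*

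*(a) With no condition on the data, $\|u-\hat u\|^2\le(1+\epsilon)\sigma_k^2$ whenever*

$$L\ge C(1+\gamma)\left(\frac k\epsilon+s\right)\log n. \tag{5}$$

*(b) Under (1), $\|u-\hat u\|^2\le(1+\epsilon)\eta\|u\|^2$ whenever*

$$L\ge C(1+\gamma)\left(\frac k\epsilon+s\min\left\{1,\frac{kM^2}{\epsilon\eta}\right\}\right)\log n. \tag{6}$$

*If $\epsilon$ is replaced by $\epsilon^2$ in (5) and (6), the same conclusions hold with a $k$-term output.*

Up to constants, (6) improves (4) by a factor of at least $k/(\epsilon\eta)$. With a $k$-term output, the factor is at least $k/\eta$. Theorem 3 shows that the terms involving $s$ are needed.

**THEOREM 3.** *Let $\Phi$ satisfy (2) and (3), and allow an arbitrary decoder.*

*(a) In the standard basis, the error guarantee of Theorem 2(a) requires $L\ge(s-1)(\gamma\ln n-\ln2)$.*

*(b) Suppose $n\ge C$, $k\ge2$, $\epsilon\le1$, $\eta\le1/10$, $M^2\ge C\log n/n$ and $\tau:=kM^2/(\epsilon\eta)\le1$. There is a basis in which achieving squared error $(1+\epsilon)\eta\|u\|^2$ with probability $2/3$, for each $u$ satisfying (1), requires*

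$$L\ge c\min\{\epsilon n,\ s\tau\log(2/\tau)\}.$$

Fix $\gamma$ and let $n$ be large. By part (a) and [6], bound (5) is optimal for every $s$ when $k\le n^{1-\Omega(1)}$ and $\epsilon>\sqrt{k\log n/n}$. In the setting of part (b), bound (6) is optimal when $sM^2\ge\eta$, $\tau\le n^{-\Omega(1)}$, and the bound itself is $O(\epsilon n)$.

## 4. DISTRIBUTED ALGORITHM

The sensors run either protocol of [1] unchanged. The collector queries $L$ sensors, chosen independently of $\Phi$, and splits their rows into disjoint batches. By linearity it can compute $\langle\phi_i,u-w\rangle$ for any known $w$.

It uses two standard estimators for independent variables $Y_1,\dots,Y_m$.

**Median of means** [2, 17]. Suppose the $Y_i$ are vectors with common mean $\mu$ and $\mathrm E\|Y_i-\mu\|^2\le v$. For $\lambda\ge1$ and $m\ge C\lambda$, form $\lceil8\lambda\rceil$ group means. Among the balls centered at group means, take the smallest that contains more than half of them, and return its center $\hat\mu$. Markov's and Hoeffding's inequalities give $\|\hat\mu-\mu\|^2\le Cv\lambda/m$, except with probability $e^{-\lambda}$. The estimator does not use $v$.

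**Clipped mean.** Suppose the $Y_i$ are scalars with $\mathrm EY_i^2\le v$. Clip them at $\pm\sqrt{vm/\ell}$ and average. The bias is at most $\sqrt{v\ell/m}$. By Bernstein's inequality, the result is within $4\sqrt{v\ell/m}$ of $m^{-1}\sum_i\mathrm EY_i$, except with probability $2e^{-\ell}$.

### 4.1 Decoding at the Collector

Let $\kappa_0$ be a small absolute constant. In Lemma 1, call the case $Q\beta^2\ge1$ *peaked* and set $\kappa=\kappa_0$. Call the other case *flat* and set $\kappa=\kappa_0/(1+s\beta^2)$.

**Decoding Algorithm I:**

- Give the $N$ rows independent marks $U_i$, uniform on $(0,1)$. All rows start closed. Pass number $p$, with vector $x_p$ and rate $\kappa_p$, opens every closed row with $U_i\le\Lambda_p(\phi_i)$, where
$$\Lambda_p(\phi)=\min\Big\{1,\sum_{p'\le p}\kappa_{p'}\langle\phi,x_{p'}\rangle^2\Big\}.$$
- On query $(x,q)$, make a pass with vector $x$ and rate $\kappa'=\kappa q/(2Q)$. In the flat case set $H=\emptyset$. In the peaked case set $H=\{j:\hat\delta_j>9\kappa\}$, where the following sum runs over all rows opened so far:
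$$\hat\delta_j=\frac1N\sum_{i\text{ open}}\min\big\{\Phi_{ij}^2,\sqrt{2sN/\ell}\big\}.$$
- Make a second pass with the same vector and rate. For rows opened in this pass put
$$Y_i=\frac{\Psi\,(\phi_i)_{H^c}}{\kappa'\langle\phi_i,x\rangle},$$
and put $Y_i=0$ for all other rows. Let $z$ be the coordinatewise clipped mean of $Y_1,\dots,Y_N$, with $v=2/\kappa'$. Answer $(H,z)$.

Algorithm II takes the inputs of Lemma 2. It uses a pool with $Q=48k$ and $\beta=\min\{1,2b/\rho_*\}$, a test batch of $C(1+s_*)\ell$ rows, and a supply of fresh rows. A bar denotes coordinatewise clipping to $[-b,b]$.

**Decoding Algorithm II:** Start with $\rho=\rho_0$ and weight $a=1$, and repeat the following trial.

- If $\rho\le\rho_*$, *finish* and return $w$. Otherwise, if the total weight of all trials including this one exceeds $48R$, *stall* and return $w$.
- Put $r=u-\bar w$ and $q=\lfloor ak/R\rfloor$. If $q=0$, set $T'=T$. Otherwise query the pool with $(r/\rho,q)$, and compute an estimate $h$ of $r_H$ from the vectors $\langle\phi_i,r\rangle(\phi_i)_H$ on fresh rows. Form $T'$ by adding to $T$ the $q$ indices outside $T$ (all of them, if fewer remain) with the largest magnitudes in
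$$\tilde\theta=\Psi(\bar w+h)+\rho z.$$
- Compute an estimate $g$ of $P_{T'}r$ from the vectors $\langle\phi_i,r\rangle P_{T'}\phi_i$ on fresh rows. Put $w'=P_{T'}\bar w+g$.
- Compute an estimate $\hat E$ of $\|u-\bar w'\|^2$ from the values $\langle\phi_i,u-\bar w'\rangle^2$ on the test batch. If $\hat E\le\rho^2/50$ and $\|w'-\bar w'\|\le\rho/10$, *accept*: replace $(T,w,\rho,a)$ by $(T',w',\rho/2,1)$. Otherwise double $a$.

All three estimates are medians of means. Each of $h$ and $g$ uses $C(k+s_*)a$ fresh rows and $\lambda=a+4$. The test uses $\lambda=48R+\ell$. The proof of Theorem 1 assembles the full decoder from at most $k+1$ calls to Algorithm II.

### 4.2 Trading Communication for Queries

Fix $\gamma$ and use the matrix (3). If all $n$ sensors store a projection, each sends $D=n/s$ packets on average. For data with $M^2=\mu/n$, bound (6) shows that

$$O\!\left(\frac k\epsilon\Big(1+\frac{\mu}{\eta D}\Big)\log n\right)$$

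queries suffice. If only $L$ nodes store projections, each sensor sends $L/s$ packets on average. Taking $s=k/\epsilon$ then gives $O(\log n)$ packets per sensor and $O(\epsilon^{-1}k\log n)$ queries, for any data and any basis.

## 5. COMPARISONS

The table takes $\epsilon$ and $\gamma$ constant and places no restriction on the peak of the data.

| Method | Basis | Rows | Mean nonzeros per column |
|---|---|---|---|
| CountSketch [4, 6] | standard | $O(k\log n)$ | $O(\log n)$ |
| Sparse restricted isometry [7] | any | $k\,\mathrm{polylog}\,n$ | $k\,\mathrm{polylog}\,n$ |
| Wang et al. [1] | any | $O(sk^2\eta^{-2}\log n)$ | $O(k^2\eta^{-2}\log n)$ |
| Theorem 2 with $s=k$ | any | $O(k\log n)$ | $O(\log n)$ |

The usual convex decoder, basis pursuit, minimizes $\|\Psi x\|_1$ subject to $\Phi x=\Phi u$. It cannot achieve the last line.

**PROPOSITION 1.** *Let the entries (3) be fully independent, and let $k$ be a power of two. Suppose $L\le s\sqrt k/10$ and $n\ge k+40sL$. Then there are a basis and an exactly $k$-term vector on which basis pursuit fails with probability at least $0.8$.*

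For example, when $s=k\le n^{2/5}$, basis pursuit needs $\Omega(k^{3/2})$ rows. Theorem 2 recovers the same vector exactly from $O(k\log n)$ rows.

## 6. PROOFS

For a row $\phi$, expanding with 4-wise independence gives the identity used in [3, 1]:

$$\mathrm E\langle\phi,x\rangle^2\langle\phi,y\rangle^2=\|x\|^2\|y\|^2+2\langle x,y\rangle^2+(s-3)\sum_jx_j^2y_j^2. \tag{7}$$

Let $P$ be an orthogonal projection of rank $d$. Summing (7) over an orthonormal basis of its range gives

$$\mathrm E\langle\phi,x\rangle^2\|P\phi\|^2\le(d+2)\|x\|^2+s\min\{\|x\|^2,d\|x\|_\infty^2\}. \tag{8}$$

Taking $y=x$ in (7) gives

$$\operatorname{Var}\langle\phi,x\rangle^2\le2\|x\|^4+s\|x\|_\infty^2\|x\|^2. \tag{9}$$

**PROOF of Lemma 1.** The rates of all passes sum to at most $\kappa$. In both cases $\kappa N\ge C\kappa_0Q\ell$. We choose $\kappa_0$ first and then take $C$ large.

*Step 1: the law of the closed rows.* Let $\mathcal F_p$ record the outside randomness and the indices and entries of the rows opened in each of the first $p$ passes. Answers use only opened rows, so the function $\Lambda_{p+1}$ is determined by $\mathcal F_p$.

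Given $\mathcal F_p$, the closed pairs $(\phi_i,U_i)$ are independent, and each has its original law conditioned on $U_i>\Lambda_p(\phi_i)$. This follows by induction. Given $\mathcal F_p$, the next pass reveals a fixed function of each closed pair separately, which preserves the product form.

Let $\mathrm E_i$ denote expectation over an independent copy $\phi$ of row $i$, with the history held fixed, and let $\bar{\mathrm E}=N^{-1}\sum_i\mathrm E_i$. Then $\mathrm E_i\Lambda_p\le\kappa$. Put $\omega_i=(1-\mathrm E_i\Lambda_p)^{-1}\in[1,1+2\kappa]$ for closed rows, and $\omega_i=0$ for open rows.

A closed row opens in pass $p$ with conditional probability at most $2\kappa_p$. The total number $K$ of opened rows therefore satisfies $\mathrm E2^K\le e^{2\kappa N}$. Hence $K\le4\kappa N$ except with probability $e^{-\ell}$. On this event, after every pass,

$$\frac1N\sum_i|\omega_i-1|\le6\kappa. \tag{10}$$

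Now fix a query. Write $\Lambda$, $\mathcal F$ and $\omega_i$ for the objects after its first pass.

*Step 2: the set $H$ in the peaked case.* Put $\delta_j=\bar{\mathrm E}[\Lambda(\phi)\phi(j)^2]$, where $\phi(j)$ is the $j$th entry of $\phi$. The number $\hat\delta_j$ is a difference of two clipped means with $v=2s$.

The first is that of the variables $\Phi_{ij}^2$, and it estimates $1$. The second is that of $\Phi_{ij}^2\mathbf 1\{i\text{ closed}\}$. Given $\mathcal F$, it estimates $N^{-1}\sum_i\omega_i\mathrm E_i[(1-\Lambda)\phi(j)^2]$, which is within $6\kappa$ of $1-\delta_j$ by (10). Each estimation error is at most $4\sqrt{2s\ell/N}\le\kappa/2$. Thus $|\hat\delta_j-\delta_j|\le7\kappa$ for all $j$, except with probability $4ne^{-\ell}$.

It follows that $\delta_j\le16\kappa$ off $H$ and $\delta_j>2\kappa$ on $H$. By (7), summing over the passes made so far,

$$\delta_j\le\kappa+s\sum_p\kappa_px_p(j)^2.$$

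Summing over $j\in H$ gives $\kappa|H|\le s\kappa$, so $|H|\le s$.

*Step 3: the second pass.* If $\Lambda'$ is the function after the second pass, then

$$\Lambda'(\phi)-\Lambda(\phi)=\kappa'\langle\phi,x\rangle^2(1-f(\phi))$$

for a function $f$ with values in $[0,1]$. We take $f=0$ where $\langle\phi,x\rangle=0$. If $\Lambda(\phi)\le1/2$, then $\kappa'\langle\phi,x\rangle^2\le1/2$, because the first pass added this same amount. In that case $f(\phi)=0$. Therefore $f\le2\Lambda$.

Given $\mathcal F$, the set $H$ is fixed and the $Y_i$ are independent. By Step 1, each coordinate of $Y_i$ has second moment at most $\omega_i/\kappa'\le2/\kappa'$. The average of their means is $\Psi\mu$, where

$$\mu=\frac1N\sum_i\omega_i\mathrm E_i\big[(1-f)\langle\phi,x\rangle\phi_{H^c}\big].$$

So, except with probability $2ne^{-\ell}$,

$$\|z-\Psi\mu\|_\infty\le8\sqrt{\frac{Q\ell}{\kappa Nq}}\le\frac1{200\sqrt q}. \tag{11}$$

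*Step 4: the bias.* Let $y$ be a unit vector supported off $H$. By (10) and Cauchy–Schwarz,

$$|\langle y,\mu-x\rangle|\le6\kappa+\big(\bar{\mathrm E}f\langle\phi,x\rangle^2\big)^{1/2}\big(\bar{\mathrm E}f\langle\phi,y\rangle^2\big)^{1/2}. \tag{12}$$

Both expectations are at most $1$. In the flat case, $f\le2\Lambda$ and (7) bound the first by $2\kappa(3+s\beta^2)\le6\kappa_0$.

In the peaked case we bound the second. Put $\alpha=32\kappa\le1$ and $t=\alpha^{-1/6}$. Then $\bar{\mathrm E}f\le\alpha$, and Step 2 gives $\bar{\mathrm E}f\phi(j)^2\le\alpha$ off $H$. Let $X_j=y_j\phi(j)$ and $I_j=\mathbf 1\{|X_j|>t\}$. Under the law of row $i$, write $\langle\phi,y\rangle=A+B-\mathrm E_iB$, where

$$B=\sum_jX_jI_j,\qquad A=\sum_j\big(X_j(1-I_j)-\mathrm E_iX_j(1-I_j)\big).$$

We have $|\mathrm E_iB|\le1/t$. The summands of $A$ are centered, 4-wise independent and bounded by $2t$, with total variance at most $1$. Hence $\mathrm E_iA^4\le3+4t^2$, and $\bar{\mathrm E}fA^2\le3t\sqrt\alpha$. Also,

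$$B^2\le\sum_jX_j^2+\sum_{j\ne j'}X_j^2I_{j'},$$

so pairwise independence gives $\bar{\mathrm E}fB^2\le\alpha+t^{-2}$. Altogether,

$$\bar{\mathrm E}f\langle\phi,y\rangle^2\le3(3t\sqrt\alpha+\alpha+2t^{-2})\le18\alpha^{1/3}.$$

For small enough $\kappa_0$, (12) now gives $\|\mu-x_{H^c}\|\le1/200$ in both cases. Combine this with (11) and take a union bound over at most $Q$ queries. ∎

**PROOF of Lemma 2.** We begin with a selection inequality. Suppose $J$ indexes the $q$ largest magnitudes of $\tilde\theta$ outside $T$, and let $A\subseteq T^c$ have $|A|\le q$. Then $\|\tilde\theta_{A\setminus J}\|\le\|\tilde\theta_{J\setminus A}\|$, so $\|\theta_{A\setminus J}\|\le\|\theta_{J\setminus A}\|+2\|\tilde\theta-\theta\|_{(q)}$. Including the coordinates outside $T\cup A\cup J$ on both sides gives

$$\|\theta_{(T\cup J)^c}\|\le\|\theta_{(T\cup A)^c}\|+2\|\tilde\theta-\theta\|_{(q)}. \tag{13}$$

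The executed trials have total weight at most $48R$. Hence $\sum q\le48k$, $|T'|\le49k$, and $O((k+s_*)\ell)$ fresh rows suffice. The pool size has the same order, since $s\min\{1,Q\beta^2\}\le192s_*$. Because $\|u\|_\infty\le b$, every $w$ satisfies

$$\|u-\bar w\|\le\|u-w\|,\qquad \|w-\bar w\|\le\|u-w\|,\qquad \|u-\bar w\|_\infty\le2b.$$

*Step 1: the tests.* Fix all randomness except the test batch. The pair $(w',\rho)$ under test is determined by the earlier verdicts, so fewer than $2^{48R}$ pairs can occur. For each one put $r'=u-\bar w'$ and $D=\max\{\|r'\|^2,\rho^2/100\}$. Since $\rho>\rho_*$, the variance in (9) is at most $(2+400s_*)D^2$. Thus, except with probability $e^{-\ell}$, all these tests satisfy $|\hat E-\|r'\|^2|\le D/2$.

On this event, a candidate with $\|u-w'\|\le\rho/10$ is accepted. An accepted candidate has $\|r'\|\le\rho/5$, and hence $\|u-w'\|\le\rho/2$. The invariant $\|u-w\|\le\rho$ therefore always holds, and a run that finishes has the claimed error.

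*Step 2: the other estimates.* Apply Lemma 1 to the run cut off at the first violation of the invariant. The test batch and the fresh rows are outside randomness. Except with probability $O(n^2e^{-\ell})$, all pool answers in this run are correct.

Call a trial *unlucky* if the invariant holds and any returned $H$ has size at most $s$, but $h$ or $g$ has error above $\rho/100$. Under the first two conditions, (8) bounds the second moments used for both estimates by $O(k+s_*)\rho^2$. For $h$, this uses the fact that $H\ne\emptyset$ implies $s\le192s_*$.

Given the past, a trial of weight $a$ is therefore unlucky with probability at most $2e^{-a-4}\le e^{-a}/16$. The total unlucky weight $W$ satisfies

$$\mathrm Ee^W\le(1+1/16)^{48R}\le e^{3R}.$$

So $W\le6R$ except with probability $e^{-3R}$. Assume from now on that all these good events hold.

*Step 3: a sufficient weight.* For integers $t$, define

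$$\rho_t=2^{-t}\rho_0,\qquad m_t=\min\{j\ge0:\sigma_j\le\rho_t/20\},\qquad q_t=m_t-m_{t-5}.$$

Stage $t$ consists of the trials with $\rho=\rho_t$. During this stage, $A=S_{m_t}\setminus T$ has at most $q_t$ elements. Otherwise $m_{t-5}\ge1$ and

$$\|\theta_A\|^2\ge\sigma_{m_{t-5}-1}^2-\sigma_{m_t}^2>\frac{32^2-1}{400}\rho_t^2>\rho_t^2,$$

which contradicts $\|\theta_{T^c}\|\le\|u-w\|\le\rho_t$.

Put $a_t=1+q_tR/k$. Consider a trial in stage $t$ that has weight at least $a_t$ and is not unlucky. It has $q\ge q_t$. If $q\ge1$, then $\|\tilde\theta-\theta\|_{(q)}\le2\rho/100$, and (13) gives

$$\|u-w'\|\le\frac\rho{20}+\frac{4\rho}{100}+\frac\rho{100}=\frac\rho{10}.$$

If $q=0$, then $A$ is empty and the same bound holds. Either way, the trial is accepted.

*Step 4: the total weight.* Suppose the run stalls in stage $t$ with $\rho_t\ge20\sigma_k$. Then $t<R$ and $m_t\le k$. Telescoping gives $\sum_{t'=0}^tq_{t'}\le5k$, so $\sum_{t'=0}^ta_{t'}\le6R$.

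The weights in any stage $t'\le t$ are $1,2,\dots,a$, where we count the pending trial in the last stage. Either $a=1$, or the trial of weight $a/2$ was rejected. A rejected trial is unlucky or has weight below $a_{t'}$. So these weights sum to at most $4a_{t'}$ plus four times the unlucky weight of that stage.

The total over all stages is then at most $24R+4W\le48R$, which contradicts stalling. A stall therefore implies $\|u-w\|\le\rho_t<20\sigma_k$. ∎

**PROOF of Theorem 1.** Take $\ell=\lceil C(1+\gamma)\ln n\rceil$, so that $e^\ell\ge4n$. The failure probabilities below total $O(n^3e^{-\ell})\le n^{-\gamma}$. We may assume $k\le n$, since case (a) with $k=n$ gives exact recovery.

Put $\sigma=\sigma_k$ in case (a) and $\sigma=\sqrt\eta\|u\|$ in case (b). It suffices to find $w^\circ$ such that

$$\|u-w^\circ\|^2+s\|u-w^\circ\|_\infty^2=O(\sigma^2). \tag{14}$$

Indeed, for a new row, $\langle\phi,u-w^\circ\rangle\langle\phi,\psi_j\rangle$ has mean $\theta_j-\langle\psi_j,w^\circ\rangle$ and, by (8), variance $O(\sigma^2)$. Medians of means on $Ck\ell$ new rows then estimate every $\theta_j$ within $\sigma/\sqrt k$.

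We also use the following consequence of (9). For a fixed $x\ne0$, a median of means on $C(1+s\|x\|_\infty^2/\|x\|^2)\ell$ rows yields a number $\nu\in[\|x\|,2\|x\|]$, except with probability $e^{-\ell}$. For $x=0$ it yields $0$.

*Case (a), Step 1: a short list of starting points.* Take a batch of $m=C(k+s)\ell$ rows, and let $G$ be their matrix divided by $\sqrt m$. On $V_{S_k}$, the matrices $X_i=P_{S_k}\phi_i\phi_i^TP_{S_k}$ satisfy $\mathrm EX_i=I$. By (8), they also satisfy $\mathrm EX_i^2\preceq(k+2+s)I$.

The matrix Bernstein inequality [18, Theorem 1.4] states that independent, centered, symmetric $k\times k$ matrices $Z_i\preceq I$ satisfy

$$\Pr\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le k\exp\left(-\frac{t^2/2}{\|\sum_i\mathrm EZ_i^2\|_{\rm op}+t/3}\right).$$

Apply it with $Z_i=I-X_i$ and $t=m/2$. Except with probability $ke^{-\ell}$, we get $\|Gy\|^2\ge\|y\|^2/2$ for all $y\in V_{S_k}$. By Markov's inequality, $\|G(u-P_{S_j}u)\|^2\le e^\ell\sigma_j^2$ for all $0\le j\le k$, except with probability $(k+1)e^{-\ell}$.

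Let $w_j$ minimize $\|G(u-w)\|$ over $V_{S_j}$. The vector $G(w_j-P_{S_j}u)$ is an orthogonal projection of $G(u-P_{S_j}u)$. Hence $\|u-w_j\|^2\le3e^\ell\sigma_j^2$. A second batch supplies norm estimates with

$$\|u-w_j\|\le\nu_j\le4e^{\ell/2}\sigma_j.$$

For each $j\le k$ with $\nu_j>0$, consider Algorithm II started afresh on a third batch, with

$$T=S_j,\quad w=w_j,\quad\rho_0=\nu_j,\quad\rho_*=2^{-R}\nu_j,\quad b=\infty.$$

These inputs are independent of the third batch. By a union bound, the conclusion of Lemma 2 holds for all of these runs simultaneously.

*Case (a), Step 2: moving along the list.* The decoder starts with $j=0$ and $S_0=\emptyset$. Whenever it knows $S_j$, it computes $w_j$ and $\nu_j$. If $\nu_j=0$, then $w_j=u$ and it keeps $w_j$. Otherwise it performs run $j$. If the run stalls, it keeps the output, whose error is at most $20\sigma_k$.

If the run finishes, its output $w$ has error at most $\zeta=2^{-R}\nu_j$. Since $\sigma_j\le\sqrt n\,|\theta|_{(j+1)}$ and $2^Re^{-\ell/2}\ge e^{2\ell}\ge16n^2$, we have $|\theta|_{(j+1)}\ge4n\zeta$.

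Sort the magnitudes of $\Psi w$ outside $S_j$ as $y_1\ge\dots\ge y_{n-j}$. Let $p$ be the first index with $y_p-y_{p+1}>2\zeta$, or $p=n-j$ if there is none. Every coefficient is accurate within $\zeta$. So the first $p$ indices, together with $S_j$, form exactly $S_{j+p}$, and

$$|\theta|_{(j+p)}\ge|\theta|_{(j+1)}-2p\zeta\ge\zeta.$$

If $j+p\le k$, the decoder continues from $S_{j+p}$. Otherwise $\sigma_k\ge\zeta$, and it keeps $w$. After at most $k+1$ runs it holds a vector $w$ whose residual $r=u-w$ has $\|r\|\le20\sigma_k$.

*Case (a), Step 3: removing the peaks.* Put $d=\lceil s\rceil$ and $\alpha=\|r\|/\sqrt d$. On a new block of $m=100d$ rows, estimate $r_j$ by

$$\frac{\sum_i\Phi_{ij}\langle\phi_i,r\rangle}{\sum_i\Phi_{ij}^2}=r_j+\frac{\sum_i\Phi_{ij}\langle\phi_i,r-r_je_j\rangle}{\sum_i\Phi_{ij}^2},$$

or by $0$ if the denominator vanishes. The denominator has mean $m$ and variance at most $ms$. The last numerator has mean $0$ and variance at most $m\|r\|^2$. By Chebyshev's inequality, with probability at least $0.92$ the denominator is at least $m/2$ and that numerator has magnitude at most $5\sqrt m\|r\|$. The error is then at most $\alpha$.

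Medians over $C\ell$ blocks give $\|\hat r-r\|_\infty\le\alpha$, except with probability $ne^{-\ell}$. Let $h$ keep the $\min\{d,n\}$ entries of $\hat r$ that are largest in magnitude. If some coordinate is dropped, one of the $d$ kept coordinates has $|r_j|\le\alpha$. Every dropped coordinate therefore has $|r_j|\le3\alpha$. Hence

$$\|r-h\|_\infty\le3\alpha,\qquad\|r-h\|^2\le\|r\|^2+d\alpha^2=2\|r\|^2.$$

Thus $w^\circ=w+h$ satisfies (14). All batches together have $O((k+s)\ell)$ rows.

*Case (b).* If $kM^2\ge\eta$, use case (a). Otherwise obtain $\nu\in[\|u\|,2\|u\|]$ from $C(1+sM^2)\ell$ rows, and return $0$ if $\nu=0$. For $u\ne0$ we have $\eta>M^2\ge1/n$, so $\sqrt\eta\ge2^{-R}$. Run Algorithm II once, with

$$T=\emptyset,\quad w=0,\quad\rho_0=\nu,\quad\rho_*=\sqrt\eta\,\nu,\quad b=M\nu.$$

Here $s_*=skM^2/\eta$. The output $w$ satisfies $\|u-\bar w\|\le20\sigma$ and $\|u-\bar w\|_\infty\le4M\|u\|$. So $w^\circ=\bar w$ satisfies (14) with an extra factor $1+sM^2/\eta$ on the right. Enlarging the final batch by that factor gives the claimed accuracy, with $O((k+s_*)\ell)$ rows in total. ∎

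**PROOF of Theorem 2.** Put $\sigma=\sigma_k$ in case (a) and $\sigma=\sqrt\eta\|u\|$ in case (b). Apply Theorem 1 with $K=\lceil10k/\epsilon\rceil$ in place of $k$. Since $\sigma_K\le\sigma_k$, this gives $\|\hat\theta-\theta\|_\infty\le\alpha:=\sigma/\sqrt K$.

Following [6], keep the $\min\{2k,n\}$ largest estimates, with index set $J$. Put $d=|S_k\setminus J|$. If $d=0$, the squared error is at most $\sigma_k^2+2k\alpha^2$.

Otherwise $|J\setminus S_k|=k+d\ge2d$. Let $t=\min_{j\in J\setminus S_k}|\theta_j|$. Every coefficient in $S_k\setminus J$ has magnitude at most $t+2\alpha$. Therefore

$$\|u-\hat u\|^2-\sigma_k^2\le2k\alpha^2+d(t+2\alpha)^2-2dt^2\le10k\alpha^2\le\epsilon\sigma^2.$$

For a $k$-term output, take $K=\lceil81k/\epsilon^2\rceil$ and keep the $k$ largest estimates. By (13), the error is at most $\sigma_k+3\sqrt k\,\alpha\le(1+\epsilon/3)\sigma$. Finally, $(1+\epsilon/3)^2\le1+\epsilon$. ∎

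**PROOF of Theorem 3.** (a) The vectors $e_1$ and $-e_1$ must both be recovered exactly. They give the same measurements when the first column of $\Phi$ vanishes. For $s>1$ this forces $2n^{-\gamma}\ge(1-1/s)^L\ge e^{-L/(s-1)}$. For $s=1$ there is nothing to prove.

(b) Let $m=2^p$ be the least power of two with $(k-1)mM^2\ge9\epsilon\eta$. Then $9/\tau\le m\le36/\tau$ and $(k-1)m\le n/3$. Choose disjoint sets $I_0$ and $I_1$ of $\lfloor n/3\rfloor$ coordinates each, and $k-1$ further disjoint blocks, each indexed by $\mathbb F_2^p$. Let the basis contain the normalized indicator of $I_0$ and the Walsh basis of every block.

Draw a unit vector $u$, independently of $\Phi$, from the following independent pieces:

- On $I_0$, it is constant with energy $1-\eta-9\epsilon\eta$.
- On $I_1$, it is a vector $\xi$ uniform on the sphere of radius $\sqrt\eta$.
- On each block, it is $\alpha(-1)^{A}$, where $A$ is a uniformly random affine function and $\alpha^2=9\epsilon\eta/((k-1)m)\le M^2$.

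All other entries vanish. The vector $u-\xi$ has at most $k$ terms. Also $\Pr(\|\xi\|_\infty>M)\le2ne^{-|I_1|M^2/2}\le0.01$. Hence (1) holds with probability at least $0.99$.

Suppose $L$ is below the claimed bound, with $c$ small. The expected number of nonzero columns of $\Phi$ in a block is at most $mL/s\le p/100$. Call a block *light* if it has at most $p$ nonzero columns. By two applications of Markov's inequality, at least half of the blocks are light with probability at least $0.98$.

Let $\Pi$ project onto the row space of the submatrix of $\Phi$ with columns in $I_1$. Then $\mathrm E\|\Pi\xi\|^2\le\eta L/|I_1|\le\epsilon\eta/100$. So $\|\Pi\xi\|^2\le\epsilon\eta$ with probability at least $0.99$.

Now construct $u'$ from $u$. Replace $\xi$ by $2\Pi\xi-\xi$. In each light block, add to $A$ a nonconstant affine function, chosen from $\Phi$ alone, that vanishes at the nonzero columns. Such a function exists because any $p$ points of $\mathbb F_2^p$ lie in an affine hyperplane. This flips half of the signs in the block.

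Given $\Phi$, the vectors $u$ and $u'$ have the same law, and $\Phi u=\Phi u'$. With probability at least $0.97$,

$$\|u-u'\|^2\ge4(1-\epsilon)\eta+9\epsilon\eta>4(1+\epsilon)\eta.$$

In that event no output is accurate for both vectors. The decoder therefore fails with probability at least $0.485$, which exceeds the permitted $1/3+0.01$. ∎

**PROOF of Proposition 1.** Use the Walsh basis on the first $k$ coordinates and the standard basis elsewhere. Then $u=e_1$ has $k$ terms, and $\|\Psi u\|_1=\sqrt k$.

Fix a row $i$. By a Chernoff bound, it is nonzero in $N\ge20L$ columns beyond the first $k$, except with probability $e^{-5L}$. Flip these columns so that their $i$th entries equal $\sqrt s$. Their remaining parts are independent symmetric vectors in $\mathbb R^{L-1}$.

An arrangement of $N$ central hyperplanes in $\mathbb R^{L-1}$ has at most $2\sum_{j\le L-2}\binom{N-1}{j}$ cells. Averaging over signs as in [19], the convex hull of our vectors misses the origin with probability at most

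$$\Pr(\mathrm{Bin}(N-1,1/2)\le L-2)\le e^{-5L}.$$

Thus, except with probability $2Le^{-5L}<0.1$, each vector $\sqrt s\,e_i\in\mathbb R^L$ is a convex combination of signed columns beyond the first $k$.

By Markov's inequality, the first column has fewer than $\sqrt k$ nonzeros with probability at least $0.9$. When both events hold, $\Phi e_1=\Phi x$ for some $x$ supported beyond the first $k$ coordinates with $\|\Psi x\|_1=\|x\|_1<\sqrt k$. So $u$ is not a minimizer. ∎

## 7. CONCLUSIONS AND FUTURE WORK

The sparse projections of [1] support near-best $k$-term approximation in any orthonormal basis from $O((k/\epsilon+s)\log n)$ queries. No condition on the peak of the data is needed, although a known peak bound can reduce the cost further.

Several questions remain. Our lower bounds do not settle the logarithmic factor in (6) when $kM^2/(\epsilon\eta)$ is near $1$. We have not replaced $k\log n$ by $k\log(n/k)$, which matters when $k=n^{1-o(1)}$. Finally, the constants in the proofs are large, and the decoder has not been tested experimentally.
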